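# The Worst-Case Width of Computation Graphs between Decomposable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The alpha-beta divergence between two decomposable models can be computed in time exponential in the treewidth of a *computation graph*, a chordal graph that contains both model structures. We determine how wide the best computation graph can be for two models of treewidth $k$ on $n$ variables. The answer is $n/2+o(n)$ whenever $k\to\infty$ and $k=o(n)$, and the second-order term has a phase transition at $k=\Theta(n^{1/4})$. Below the transition the worst-case width is $n/2-\Theta(n/k)$. Above it, the width is $n/2+\Theta(k\log(n/k))$. Thus, for binary variables and $k=o(n)$, the junction tree method can always replace the $2^n$ cost of direct summation by $2^{n/2+o(n)}$. For unbounded $k$ no triangulation guarantees more, and neither does any algorithm that only adds and multiplies table entries. Proving the same lower bound for algorithms that also subtract would determine the exponent of matrix multiplication.

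## 1 Introduction

Divergences between high-dimensional distributions are used to detect drift and to choose between fitted models. Lee, Piatkowski, Petitjean and Webb (2023) showed how to compute the $\alpha\beta$-divergence between two decomposable models (DMs) exactly. They triangulate the union of the two graphs and run the junction tree algorithm (JTA) on the result. The construction was later extended to marginal and conditional divergences (Lee, Webb, Schmidt and Piatkowski 2023). The first paper closes with the concern that the triangulated union may be very wide, and its only general guarantee is an improvement on direct summation when that graph is not complete.

It is known that the union can have linear treewidth, even for two randomly ordered paths (Enright et al. 2021). The strongest examples we know of come from line graphs. The $\sqrt n\times\sqrt n$ rook's graph is a union of two graphs of treewidth $\sqrt n-1$ and has treewidth $(n+\sqrt n)/2-1$ (Lucena 2007). For smaller $k$, line graphs of $k$-regular bipartite expanders give $n/2-O(n/\sqrt k)$ through the expander mixing lemma.

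Upper bounds with leading constant $1/2$ are known for particular graphs, such as line graphs of complete graphs (Harvey and Wood 2015), and have been used for evaluating tensors (Brand et al. 2026). Alecu et al. (2024) study unions in which the vertices of one graph may first be relabelled, which is not allowed when comparing distributions.

We study the worst case over all pairs of structures. Write $\omega(\mathcal G)$ for the treewidth of $\mathcal G$.

**Definition 1** (Worst-case width). $W(n,k)$ is the maximum of $\omega(\mathcal G_P\cup\mathcal G_Q)$ over all chordal graphs $\mathcal G_P,\mathcal G_Q$ of treewidth at most $k$ on the same $n$ vertices.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for all integers $1\le k\le n/2$,
$$\frac n2-C\frac nk\;\le\;W(n,k)\;\le\;\frac n2+Ck\log\frac nk .$$
Each bound is tight, up to its constant, on one side of $n^{1/4}$:
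$$W(n,k)\le\frac n2-c\,\frac nk\quad\text{if }k\le c\,n^{1/4},\qquad W(n,k)\ge\frac n2+c\,k\log\frac nk\quad\text{if }k\ge C\,n^{1/4}.$$

Compared with the line graph examples, the deficit falls from $n/\sqrt k$ to $n/k$, and the treewidth needed to exceed $n/2$ falls from $n^{1/2}$ to $n^{1/4}$. Both new orders are optimal. Section 3 gives the upper bounds, Section 4 the extremal examples, and Section 5 the consequences for computing divergences. All proofs are in the appendix.

## 2 Background and Notation

### 2.1 Decomposable Models (DMs)

Let $V$ index $n$ binary variables. A DM $P$ has a chordal graph $\mathcal G_P$ on $V$. After rooting a junction tree, $P(x)=\prod_C P_C(x_C)$, with one conditional probability table (CPT) for each maximal clique $C$. When $\alpha\beta\ne0$, the expensive term of the $\alpha\beta$-divergence is
$$f_2(P,Q;\alpha,\beta)=\sum_x P(x)^\alpha Q(x)^\beta .$$
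For $\alpha=\beta=1/2$ this is the Bhattacharyya coefficient, which determines the Hellinger distance.

A computation graph $\mathcal H$ is a chordal supergraph of $\mathcal G_P\cup\mathcal G_Q$ on $V$. Its least possible treewidth is $\omega(\mathcal G_P\cup\mathcal G_Q)$. On $\mathcal H$, the JTA computes $f_2$ with $O(n2^{\omega(\mathcal H)})$ additions and multiplications.

### 2.2 Separators

We write $\operatorname{pw}$ for pathwidth and $\log$ for $\log_2$. Turning the bags of a path decomposition of the union into cliques gives a computation graph of the same width. We use two standard facts about an $n$-vertex graph of treewidth at most $k$.

**(S1)** There is a set $S$ of at most $k+1$ vertices whose deletion leaves components of size at most $(n-|S|)/2$ (Robertson and Seymour 1986).

**(S2)** For each $s\ge1$, there is a set of at most $(k+1)n/s$ vertices whose deletion leaves components of size at most $s$.

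To obtain (S2), root a tree decomposition and take a lowest node whose subtree holds more than $s$ remaining vertices. Delete its bag, set the other vertices of that subtree aside, and repeat.

## 3 Constructing Computation Graphs between DMs

Given a path decomposition of each graph, we can sweep through both at once, either in the same direction or in opposite directions. The Hex theorem shows that one of these choices always succeeds.

**Theorem 2.** Any two graphs on the same $n$ vertices satisfy
$$\operatorname{pw}(\mathcal G_1\cup\mathcal G_2)\le\frac{n+\operatorname{pw}(\mathcal G_1)+\operatorname{pw}(\mathcal G_2)}2. \tag{1}$$
Consequently, for two DMs of treewidth at most $k$, where $1\le k\le n/2$, a computation graph of treewidth at most $n/2+6k\log(n/k)$ can be found in polynomial time.

When the union is complete, (1) reads $\operatorname{pw}(\mathcal G_1)+\operatorname{pw}(\mathcal G_2)\ge n-2$. That special case is known even for treewidth (Joret and Wood 2012). By contrast, the logarithmic factor in Theorem 1 shows that (1) itself is false for treewidth.

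For small $k$, we can go below $n/2$ by cutting both graphs into pieces of size $\Theta(k^2)$ and correlating the two sweeps.

**Theorem 3.** If $1\le k\le2^{-15}n^{1/4}$, then $W(n,k)\le n/2-2^{-17}n/k$.

## 4 Worst-Case Pairs of DMs

### 4.1 Two Orders of Low Discrepancy

We want any set that is cheap to separate in $\mathcal G_P$ to be almost independent of any set that is cheap to separate in $\mathcal G_Q$. A *jump* of a sequence is a position at which two consecutive entries differ. The jumps of a subset of an ordered set are those of its indicator sequence.

**Theorem 4.** There is an absolute constant $K$ such that every set $V$ of size $n\ge2$ has two linear orders with the following property. For every integer $t\ge1$, if $U$ has at most $t$ jumps in the first order and $U'$ has at most $t$ jumps in the second, then
$$\left|\,|U\cap U'|-\frac{|U||U'|}n\right|\le D(t):=K\min\{t\,n^{1/4},\sqrt{nt}\}.$$

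Informally, in the graphs below a separator pays about $k$ vertices per jump and can recover at most about $D(t)$ from $t$ jumps. Its net gain is therefore $O(n/k)$. The gain disappears when $k$ exceeds a constant multiple of $n^{1/4}$.

### 4.2 Ternary Block Models

**Definition 2** (Block pair). Let $50\le k\le n$. Let $T$ be the smallest perfect ternary tree with $m\ge8n/k$ nodes, numbered in depth-first preorder, and put $b=n/m$. Given an order on $V$, the *block* of node $i$ consists of the variables with rank in $((i-1)b,\,ib]$. Join two variables when their nodes are equal or adjacent. Applying this to the two orders of Theorem 4 gives $\mathcal G_P$ and $\mathcal G_Q$.

Here $m\le25n/k$, so $2\le k/25\le b\le k/8$, and each block has between $b/2$ and $2b$ variables. Both graphs are chordal. Each has $m-1$ maximal cliques, of size at most $k/2$.

**Theorem 5.** The block pair satisfies
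$$\omega(\mathcal G_P\cup\mathcal G_Q)+1\ge\frac n2-512K^2m .$$
If $b\ge1024Kn^{1/4}$, it also satisfies
$$\omega(\mathcal G_P\cup\mathcal G_Q)+1\ge\frac n2+\frac b{1024}\log_3m .$$

The logarithm appears because many cuts are needed to split a ternary tree nearly in half. Alecu et al. (2024) exploit a similar arithmetic obstruction.

## 5 Computational Complexity

Theorem 1 determines the worst-case cost of the JTA under optimal triangulation. The lower bound extends to a larger class of algorithms.

Let $\mathcal K$ be the disjoint union of the two families of maximal cliques, and put
$$Z(y)=\sum_{x\in\{0,1\}^V}\ \prod_{C\in\mathcal K}y_{C,x_C}.$$
Substituting the entries of $P_C^\alpha$ and $Q_C^\beta$ for $y$ gives $f_2$.

A *sum-product circuit* applies binary additions and multiplications to table entries and positive constants. It *approximates* a quantity if its ratio to that quantity stays between two positive constants. These constants may depend arbitrarily on the graphs.

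**Theorem 6.**

(a) A sum-product circuit that approximates $Z$ on all positive tables has at least $2^{\omega(\mathcal G_P\cup\mathcal G_Q)+1}$ gates. Hence the worst-case size of an optimal such circuit is $2^{W(n,k)+O(\log n)}$.

(b) Let $\alpha\beta\ne0$ and $200\le k\le n/2$. There are two chordal graphs of treewidth at most $k$ on $n$ vertices for which approximating $f_2(P,Q;\alpha,\beta)$ requires sum-product circuits of size $2^{n/2-O(n/k)}$. This holds even if the circuit need only work for strictly positive, normalized CPTs.

Part (a) is the parse tree argument of Komarath, Pandey and Rahul (2020), who build on Jerrum and Snir (1982). We repeat it because they state their result for a fixed graph and a growing domain. Part (b) shows that identities due to normalization cannot improve the leading term.

Removing the restriction to sum-product circuits would have a strong consequence. Let $\mu$ be the exponent of matrix multiplication over $\mathbb C$.

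**Theorem 7.** Let $k=o(n)$ and $\varepsilon>0$. For all large $n$ and any two chordal graphs of treewidth at most $k$, the polynomial $Z$ has an arithmetic circuit over $\mathbb C$ of size at most $2^{(2\mu/9+\varepsilon)n}$.

The recent bound $\mu\le9/4$ (OpenAI 2026) gives $2\mu/9\le1/2$, which exactly ties the JTA. Any improvement to that bound would beat the JTA exponentially in the worst case. Conversely, a $2^{n/2-o(n)}$ lower bound for general circuits with $k=o(n)$ would prove $\mu=9/4$.

## 6 Conclusion

Two DMs of treewidth $o(n)$ always have a computation graph of width $n/2+o(n)$. We determined the worst-case deviation from $n/2$ up to constant factors, except in a constant-factor window around $k=n^{1/4}$. Across that window, $W(n,k)-n/2$ changes from $-\Theta(n^{3/4})$ to $+\Theta(n^{1/4}\log n)$. Its behaviour inside the window remains open.

The circuit lower bounds concern $f_2$ with $\alpha\beta\ne0$. They make no claim about other methods for the Kullback–Leibler divergence, in which this term does not occur.

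## A Proof of Theorem 1

The upper bounds are Theorems 2 and 3. For $k<50$, the general lower bound is trivial once $C\ge25$. For $k\ge50$, it follows from Theorem 5 and $m\le25n/k$.

If $k\ge Cn^{1/4}$ with $C$ large enough, then $k\ge50$ and $b\ge k/25\ge1024Kn^{1/4}$. The second part of Theorem 5, with $m\ge8n/k$, gives the remaining bound. The additive $1$ is absorbed because $k\ge C$. ∎

## B Proof of Theorem 2

**Sweeps.** A path decomposition of $\mathcal G_1$ of width $a$ can be refined to partitions $(L_i,S_i,R_i)$ of $V$, for $0\le i\le2n$. They run from $(\emptyset,\emptyset,V)$ to $(V,\emptyset,\emptyset)$, and each step moves one vertex from $R$ to $S$ or from $S$ to $L$. Moreover, $|S_i|\le a+1$, and each edge lies within some $S_i$. In particular,
$$L_{i+1}\text{ and }R_i\text{ are disjoint, and no edge of }\mathcal G_1\text{ joins them.}\tag{2}$$
Take such a sweep $(L'_j,S'_j,R'_j)$ of width $a'$ for $\mathcal G_2$. Define
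$$h(i,j)=n-|L_i\cap L'_j|-|R_i\cap R'_j|,\qquad\bar h(i,j)=n-|L_i\cap R'_j|-|R_i\cap L'_j|.$$
With $w=(n+a+a')/2+1$, we have $h+\bar h=n+|S_i\cup S'_j|\le2w$.

**Choosing a direction.** The Hex theorem (Gale 1979) implies that any red/blue colouring of $\{0,\dots,2n\}^2$ has a red path from $i=0$ to $i=2n$ or a blue path from $j=0$ to $j=2n$. Consecutive points of a path differ by at most one in each coordinate.

Colour a point red if $h\le w$ and blue otherwise, so blue points have $\bar h\le w$. Reversing the second sweep exchanges $h$ and $\bar h$, and exchanging the graphs exchanges the coordinates. We may therefore assume that a path with $h\le w$ joins $i=0$ to $i=2n$. Since $h(0,j)$ is nondecreasing in $j$ and $h(2n,j)$ is nonincreasing, it extends to such a path from $(0,0)$ to $(2n,2n)$.

**Making the path monotone.** We uncross as in Bienstock and Seymour (1991). For each vertex $v$, the indicators of $v\in L_i\cap L'_j$ and $v\in R_i\cap R'_j$ are supermodular in $(i,j)$. Hence, with coordinatewise minimum and maximum,
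$$h(p\wedge q)+h(p\vee q)\le h(p)+h(q).$$

Call a sequence $p_0=(0,0),\dots,p_r=(2n,2n)$ *admissible* if $h(p_t)\le w$ and $p_t\le p_{t-1}+(1,1)$ throughout. One exists for some $r$. For this $r$, choose one minimizing $\sum_th(p_t)$ and, subject to that, $\sum_t\|p_t\|_1$.

Suppose $p_{t-1}\not\le p_t$, so that $1<t<r$. If $h(p_{t-1}\vee p_t)<h(p_t)$, replace $p_t$ by $p_{t-1}\vee p_t$. Otherwise $h(p_{t-1}\wedge p_t)\le h(p_{t-1})$, and we replace $p_{t-1}$ by $p_{t-1}\wedge p_t$. Either replacement is admissible and contradicts minimality. The sequence is therefore nondecreasing.

**The decomposition.** For $p_t=(i,j)$, put $A_t=L_i\cap L'_j$, $B_t=R_i\cap R'_j$ and $X_t=V\setminus(A_t\cup B_t)$. The sets $A_t$ grow and the sets $B_t$ shrink, so each vertex lies in an interval of the bags $X_t$.

Let $u,v$ be equal, or adjacent in the union. Let $t$ be the last index at which $B_t$ contains one of them. By (2) for the relevant graph, neither lies in $A_{t+1}$, so both lie in $X_{t+1}$. Thus the $X_t$ form a path decomposition with $|X_t|\le w$, which proves (1). A monotone admissible sequence can be found by searching the grid for each of the two directions.

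**Application to DMs.** Recursively remove a junction tree bag that leaves components of at most half the current size. After $\lceil\log(n/k)\rceil$ levels, the pieces have at most $k$ vertices. List the pieces in depth-first order and add to each the separators above it. This gives, in polynomial time, a path decomposition with bags of size at most
$$(k+1)\bigl(1+\lceil\log(n/k)\rceil\bigr)\le6k\log(n/k).$$
Apply the construction above to these decompositions. ∎

## C Proof of Theorem 3

**A multigraph of pieces.** Put $s=(512k)^2\le\sqrt n/4096$. By (S2), there is a set $Y$ with
$$|Y|\le\frac{2(k+1)n}s\le\frac n{128\sqrt s}$$
such that all components of $\mathcal G_P-Y$ and $\mathcal G_Q-Y$ have size at most $s$.

Form a bipartite multigraph $\mathcal M$. Its left nodes $p$ are the components of $\mathcal G_P-Y$, and its right nodes $q$ are those of $\mathcal G_Q-Y$. Each variable outside $Y$ is an edge $e=pq$ joining its two components. There are $N\le n$ edges, and all degrees $d_p,d_q$ are at most $s$. Below, $\sum_e$ ranges over edges $e=pq$.

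**Correlated signs.** We use a majority rule in the spirit of Alon (1997). Give the right nodes independent uniform signs $\sigma_q$. Let $\sigma_p\in\{\pm1\}$ be the sign of the sum of $\sigma_q$ over the edges at $p$, with ties broken arbitrarily. Define
$$\Gamma=\sum_e\sigma_p\sigma_q-\frac1N\Bigl(\sum_e\sigma_p\Bigr)\Bigl(\sum_e\sigma_q\Bigr).$$
Khintchine's inequality gives $\mathbb E|\sum_q m_q\sigma_q|\ge\frac12(\sum_q m_q^2)^{1/2}$. Apply it to the edge multiplicities at each $p$, and use $|\sum_e\sigma_p|\le N$. Then
$$\mathbb E\Gamma\ge\frac12\sum_p\sqrt{d_p}-\Bigl(\sum_qd_q^2\Bigr)^{1/2}\ge\frac N{2\sqrt s}-\sqrt{sN}.$$
Fix signs for which $\Gamma$ is at least this large.

On each side, subtract the degree-weighted mean from the signs and divide by two. This gives numbers $r_p,r_q\in[-1,1]$ with
$$\sum_er_p=\sum_er_q=0,\qquad\gamma:=\frac1N\sum_er_pr_q=\frac\Gamma{4N}\in[-1,1].$$

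**A random sweep.** Give each node $v$ of $\mathcal M$ an independent time $T_v\in[0,1]$ with
$$\Pr(T_v\le u)=u+r_v\theta,\qquad\theta=u(1-u).$$
This is a continuous distribution function because $|r_v|\le1$. Let $\operatorname{cut}(u)$ count the edges with exactly one end of time at most $u$. Since $0\le\theta\le1/4$,
$$\mathbb E\operatorname{cut}(u)=N(2\theta-2\gamma\theta^2)\le N\Bigl(\frac12-\frac\gamma8\Bigr)=\frac N2-\frac\Gamma{32}.$$

For independent real random variables $\zeta_1,\dots,\zeta_\ell$, symmetrization with independent uniform signs $\epsilon_i$ gives
$$\mathbb E\sup_u\Bigl|\sum_i\bigl(\mathbf 1[\zeta_i\le u]-\Pr(\zeta_i\le u)\bigr)\Bigr|\le2\,\mathbb E\sup_u\Bigl|\sum_i\epsilon_i\mathbf 1[\zeta_i\le u]\Bigr|\le4\sqrt\ell.\tag{3}$$
For the last step, condition on the $\zeta_i$, sort them, and apply Doob's $L^2$ inequality.

An edge contributes $\mathbf 1[\min(T_p,T_q)\le u]-\mathbf 1[\max(T_p,T_q)\le u]$ to the cut. By König's theorem, the edges split into at most $s$ matchings. Apply (3) to the minima and to the maxima within each matching, and sum using Cauchy–Schwarz. This gives
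$$\mathbb E\sup_u|\operatorname{cut}(u)-\mathbb E\operatorname{cut}(u)|\le8\sqrt{sN}.$$
So there are distinct times for which, at every $u$,
$$\operatorname{cut}(u)\le\frac n2-\frac n{64\sqrt s}+9\sqrt{sn}.$$

**The decomposition.** Order the nodes by time. The bag of node $v$ consists of $Y$ and all edges $pq$ with $\min(T_p,T_q)\le T_v\le\max(T_p,T_q)$. It contains the whole component $v$, and each variable lies in an interval of bags. These bags therefore form a path decomposition of the union. Each has size at most
$$|Y|+\operatorname{cut}(T_v)+s\le\frac n2-\frac n{128\sqrt s}+10\sqrt{sn}\le\frac n2-\frac n{256\sqrt s}=\frac n2-2^{-17}\frac nk,$$
where the second inequality uses $s\le\sqrt n/4096$. ∎

## D Proof of Theorem 4

The construction uses random halving from discrepancy theory (Matoušek 1999) and resembles the scrambled nets of Owen (1995). Refining the two orders alternately avoids a logarithmic loss.

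**Construction.** Put $L=\lceil\log n\rceil$. We give each $v\in V$ two $L$-bit strings $\xi(v),\eta(v)$, read as integers with the first bit most significant. The bits are chosen in the order $\xi_1,\eta_1,\xi_2,\eta_2,\dots$.

Consider the step that chooses bit $j+1$ of one string, where $0\le j<L$, and put $M=2^j<n$. The first $j$ bits of this string partition $V$ into $M$ cells. Let $\pi(v)$ be the known prefix of the other string. It takes $M'\in\{M,2M\}$ possible values.

Sort each cell by $\pi$ and pair consecutive elements, leaving at most one over. Independently give each pair two opposite signs $\epsilon_v$ in a uniformly random order, and give each leftover element a uniform sign. The new bit is $0$ for sign $+1$ and $1$ for sign $-1$.

After $j$ bits, cells have at most $\lceil n/2^j\rceil$ elements. So $\xi$ and $\eta$ are injective, and they define the two orders.

**One step.** We claim that the signs can be chosen with the following property. Let $1\le\tau\le M$ be an integer, let $c\in[-1,1]^M$ have at most $\tau$ nonzero entries, and let $g\in[0,1]^{M'}$ have at most $2\tau$ jumps. Then
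$$\Bigl|\sum_{\text{cells }I}c_I\sum_{v\in I}\epsilon_vg(\pi(v))\Bigr|\le7\tau\sqrt{\min\{\tau,n/M\}\,\ell},\qquad\ell=\ln(eM/\tau).\tag{4}$$

Once the support of $c$ and the possible jump positions of $g$ are fixed, the sum is bilinear. It therefore suffices to treat $c\in\{0,\pm1\}^M$ and $g\in\{0,1\}^{M'}$. The number of such pairs is at most
$$2^\tau(eM/\tau)^\tau\cdot2(eM/\tau)^{2\tau}\le e^{5\tau\ell}.$$

Fix $c$ and $g$. Two paired elements cancel unless they straddle a jump of $g$, and different pairs in a cell straddle different jumps. Thus each cell in the support of $c$ contributes at most
$$\min\{2\tau+1,\lceil n/M\rceil\}\le3\min\{\tau,n/M\}$$
independent uniform signs. By Hoeffding's inequality, (4) fails with probability at most $2e^{-8\tau\ell}$. The total failure probability is at most $\sum_{\tau\ge1}2e^{-3\tau}<1$, which proves the claim. Choose such signs at every step.

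**Summing the steps.** Let $f,f':\{0,\dots,2^L-1\}\to[0,1]$ each have at most $t$ jumps. Let $f_j$ be the average of $f$ over strings with the same first $j$ bits, and define $f'_j$ likewise.

As a sequence of length $2^j$, $f_j$ has at most $2t$ jumps. On the two halves of a level-$j$ dyadic interval $I$, the function $f_{j+1}-f_j$ takes values $c_I$ and $-c_I$, with $|c_I|\le1$. Also $c_I=0$ unless $f$ jumps inside $I$. The same holds for $f'$.

Evaluating unprimed functions at $\xi(v)$ and primed functions at $\eta(v)$, we have
$$\sum_vff'-nf_0f'_0=\sum_{j<L}\Bigl[\sum_v(f_{j+1}-f_j)f'_j+\sum_vf_{j+1}(f'_{j+1}-f'_j)\Bigr].\tag{5}$$
Both inner sums have the form (4), with $M=2^j$ and $\tau=\min\{t,M\}$. Write the resulting bound as $7B_M$.

For $M\le t$,
$$B_M=M\sqrt{\min\{M,n/M\}}\le\min\{Mn^{1/4},\sqrt{nM}\}.$$
For $M>t$, put $\rho=t/M$. Then $B_M\le\sqrt{nt}\,\sqrt{\rho\ln(e/\rho)}$. If also $t\le\sqrt n$, then
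$$\min\{t,n/M\}\le(t^2n/M)^{1/3}\le\sqrt n\,\rho^{1/3},\quad\text{so}\quad B_M\le tn^{1/4}\sqrt{\rho^{1/3}\ln(e/\rho)}.$$

Summing over powers of two, $\sum_MB_M=O(\sqrt{nt})$ for all $t$, and $\sum_MB_M=O(tn^{1/4})$ for $t\le\sqrt n$. For $t>\sqrt n$ we have $\sqrt{nt}\le tn^{1/4}$. Hence (5) has absolute value at most some $E=O(\min\{tn^{1/4},\sqrt{nt}\})$.

Finally, extend the indicators of $U$ and $U'$ to functions $f,f'$ without adding jumps. Applying the bound to $(f,f')$, $(f,1)$ and $(1,f')$ gives
$$\bigl||U\cap U'|-nf_0f'_0\bigr|\le E,\qquad\bigl||U|-nf_0\bigr|\le E,\qquad\bigl||U'|-nf'_0\bigr|\le E.$$
Therefore $\bigl||U\cap U'|-|U||U'|/n\bigr|\le3E$. ∎

## E Proof of Theorem 5

**Labels.** Apply (S1) to the union, obtaining $S$ with $|S|\le\omega(\mathcal G_P\cup\mathcal G_Q)+1$. Start with the components as groups, and merge the two smallest groups while at least four remain. This partitions $V\setminus S$ into mutually nonadjacent sets $A_1,A_2,A_3$, possibly empty. With $a_i=|A_i|/n$ and $a=a_1+a_2+a_3$, we have $a_i\le a/2$ for each $i$.

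A block is a clique, so it meets at most one $A_i$. In each copy of $T$, label a node $i$ if its block meets $A_i$, and $0$ if its block lies in $S$. Adjacent nodes cannot have different nonzero labels.

Let $t$ be the total number of nodes labelled $0$ in the two copies. Then $t\ge1$, since otherwise exactly one $A_i$ would be nonempty.

Let $U_i$ and $U'_i$ be the unions of the blocks labelled $i$ in the two copies. Put
$$x_i=|U_i|/n,\qquad y_i=|U'_i|/n,\qquad z_i=(x_i+y_i)/2.$$
Then $\sum_{i=0}^3z_i=1$ and $z_0\ge bt/(4n)$.

For $i\ne0$, at most $4t$ tree edges leave the nodes labelled $i$, because $T$ has maximum degree four. The indicator of this set of nodes is thus a constant $0$ or $1$ plus a signed sum of at most $4t$ indicators of rooted subtrees. Rooted subtrees are intervals in preorder, so $U_i$ and $U'_i$ have at most $8t$ jumps. Since $A_i\subseteq U_i\cap U'_i$, Theorem 4 gives
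$$a_i\le x_iy_i+\varepsilon,\qquad\varepsilon=D(8t)/n.$$

**A stability inequality.** Renumber so that $z_1\ge z_2,z_3$. Put $\rho=|z_1-\frac12|$ and $\delta=(x_1-y_1)/2$. We claim that
$$a\le\tfrac12-\tfrac\rho2-\delta^2-\tfrac{z_0}4+4\varepsilon.\tag{6}$$

Suppose first that $z_1\le\frac12$. Then
$$a\le z_1^2-\delta^2+z_2^2+z_3^2+3\varepsilon\le z_1(1-z_0)-\delta^2+3\varepsilon.$$
The quantity $z_1(1-z_0)$ is at most $\frac12-\rho$ and at most $\frac12-\frac{z_0}2$. Averaging these bounds gives (6).

Suppose instead that $z_1>\frac12$. Then $a\le2(a_2+a_3)\le\Pi+4\varepsilon$, where $\Pi=2(x_2+x_3)(y_2+y_3)$. We have both
$$\Pi\le2(1-x_1)(1-y_1)=2(\tfrac12-\rho)^2-2\delta^2\le\tfrac12-\rho-2\delta^2$$
and
$$\Pi\le2(z_2+z_3)^2\le z_2+z_3\le\tfrac12-z_0.$$
Averaging again gives (6).

Now $(x_1-\frac12)^2\le2\rho^2+2\delta^2\le\rho+2\delta^2$, and $|S|=n(1-a)$. Hence
$$|S|\ge\frac n2+\frac n2\Bigl(x_1-\frac12\Bigr)^2+\frac{bt}{16}-4D(8t).\tag{7}$$

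**First bound.** By the inequality of arithmetic and geometric means,
$$4D(8t)\le4K\sqrt{8nt}\le\frac{bt}{16}+512K^2\frac nb.$$
Substituting in (7) gives $|S|\ge n/2-512K^2m$.

**Second bound.** If $b\ge1024Kn^{1/4}$, then $4D(8t)\le32Ktn^{1/4}\le bt/32$. So (7) gives
$$|S|\ge\frac n2+\frac b{32}\Bigl[t+16m\bigl(x_1-\tfrac12\bigr)^2\Bigr].\tag{8}$$
It suffices to show that the bracket is at least $(\log_3m)/32$. We may assume $t<(\log_3m)/32$.

A subtree rooted at depth $d$ has within $1/2$ of $3^{-d}m$ nodes. Its blocks therefore contain within $b/2+1\le b$ of $3^{-d}n$ variables. So $x_1$ is within $4t/m$ of a number
$$\lambda=\lambda_0+\sum_{i=1}^r\pm3^{-d_i},\qquad\lambda_0\in\{0,1\},\quad r\le4t.$$

For integers $\ell\ge0$, put $R_\ell=\sum_{i:d_i>\ell}3^{\ell-d_i}$. Then $\sum_\ell R_\ell\le r/2\le2t$, so $R_\ell\le1/4$ for some $\ell<8t$.

For this $\ell$, the number $\lambda_0$ and the terms with $d_i\le\ell$ sum to a multiple of $3^{-\ell}$. Any such multiple is at distance at least $3^{-\ell}/2$ from $1/2$. The other terms total at most $3^{-\ell}/4$ in absolute value. Consequently,
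$$\Bigl|x_1-\frac12\Bigr|\ge\frac{3^{-8t}}4-\frac{4t}m\ge\frac{m^{-1/4}}4-\frac{\log_3m}{8m}\ge\frac{m^{-1/4}}8.$$
The bracket in (8) is thus at least $\sqrt m/4\ge(\log_3m)/32$. ∎

## F Proof of Theorem 6

**(a)** Suppose a circuit computes a polynomial $F$ that approximates $Z$. Substitute $y_j=\tau^{w_j}$ for an arbitrary real vector $w$, and let $\tau\to0$. The leading exponents of $F$ and $Z$ must agree, so their Newton polytopes coincide. The exponent vectors of $Z$ are $0/1$ vectors. They are therefore all vertices of this polytope and are its only integer points. Hence $F$ and $Z$ have the same monomials.

Discard gates that do not feed the output. For each remaining gate $g$, there is a monomial $\nu$ whose product with any monomial of $g$ is a monomial of $Z$. So all monomials of $g$ use the same family $\mathcal K_g$ of tables, with one entry from each.

Let $\partial g$ be the set of variables that occur both in $\mathcal K_g$ and in $\mathcal K\setminus\mathcal K_g$. All monomials of $g$ agree with $\nu$ on $\partial g$. Thus a product gate $g=g_1g_2$ fixes the values of all variables in $B_g=\partial g_1\cup\partial g_2$, and $\partial g\subseteq B_g$.

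For an assignment $x$, take a parse tree of its monomial, keeping one child of each sum gate and both children of each product gate. Contract the sum gates. Give each product node $g$ the bag $B_g$, the leaf for table $C$ the bag $C$, and each constant leaf the empty bag.

Every variable occurs in at least two tables. The bags containing it are then exactly those on the minimal subtree joining its leaves. So this is a tree decomposition of the union, and each leaf bag lies in the bag of its parent.

Some product gate of the parse tree therefore has $|B_g|\ge\omega+1$, where $\omega=\omega(\mathcal G_P\cup\mathcal G_Q)$. Such a gate occurs in parse trees of at most $2^{n-\omega-1}$ assignments. There must be at least $2^{\omega+1}$ of these gates. The JTA gives the matching upper bound $O(n2^\omega)$.

**(b)** Take the block pair on $n'=n-\lceil50n/k\rceil\ge k$ variables, and let $Z$ be its polynomial. It has at most $50n/k$ maximal cliques in total. For each of them, $C$, add a variable $u_C$ that is adjacent to $C$ in its own graph and isolated in the other graph. Add isolated uniform variables to reach $n$. Both treewidths remain at most $k$.

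Fix positive tables $y$. For a clique $C$ of $\mathcal G_P$, let $N_C$ be its variables outside its parent in the rooted junction tree. For small $\tau>0$, define strictly positive, normalized CPTs by
$$P(x_{N_C},u_C=0\mid x_{C\setminus N_C})=\tau y_{C,x_C}^{1/\alpha},\qquad P(x_{N_C},u_C=1\mid x_{C\setminus N_C})=2^{-|N_C|}-\tau y_{C,x_C}^{1/\alpha},$$
and
$$Q(u_C=1)/Q(u_C=0)=\tau^{(\alpha+1)/\beta}.$$
Treat the cliques of $\mathcal G_Q$ symmetrically, exchanging $(P,\alpha)$ and $(Q,\beta)$.

Changing any $u_C$ from $0$ to $1$ multiplies $P^\alpha Q^\beta$ by $\Theta(\tau)$. Hence $f_2\sim\kappa\tau^eZ(y)$ as $\tau\to0$, where $\kappa>0$ and $e$ do not depend on $y$.

Each circuit input is asymptotic to a fixed power of $\tau$ times either a positive constant or an entry of $y$. Propagate these exponents through the circuit. At each sum gate, discard a child whose exponent is strictly larger than that of the other child. This yields a sum-product circuit $F_0(y)$, no larger than the original, such that the original output is asymptotic to $\tau^{e'}F_0(y)$.

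The approximation guarantee forces $e'=e$, and in the limit $F_0$ approximates $Z$ on all positive tables. Part (a) and Theorem 5 give size at least $2^{n'/2-O(n/k)}=2^{n/2-O(n/k)}$. ∎

## G Proof of Theorem 7

Construct $Y$ and $\mathcal M$ as in Appendix C, now with $s=\lceil\sqrt{n(k+1)}\,\rceil$. Then $s=o(n)$ and $|Y|=o(n)$.

Fix an integer $r>2/\varepsilon$, and colour the nodes of $\mathcal M$ independently and uniformly with $3r$ colours. The number of edges with a given left colour and right colour has mean $N/(9r^2)$ and variance at most $2sN=o(n^2)$. By Chebyshev's inequality, some colouring makes all these numbers $n/(9r^2)+o(n)$. Divide its colours into three groups of $r$.

Handle each of the $2^{o(n)}$ assignments to $Y$ separately. Once $Y$ is fixed, each table depends only on edges at a single node of $\mathcal M$. Assign it to such a node.

Within a group, process the colours one at a time. Maintain a table over the edges that have exactly one end in a processed colour of that group. At each step, multiply in the tables of the next colour and sum out the edges whose two ends have now been processed.

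When a fraction $\lambda\le1/3$ of all colours has been processed, the maintained table has
$$2\lambda(1-\lambda)n+o(n)\le4n/9+o(n)$$
variables. The next colour introduces at most $2n/(3r)+o(n)$ more. So this phase costs at most $2^{(4/9+\varepsilon/3)n+o(n)}$ operations.

Each two groups are joined by $2n/9+o(n)$ edges. The remaining sum is therefore the trace of a product of three matrices with dimensions $2^{2n/9+o(n)}$, which costs $2^{2\mu n/9+o(n)}$ operations. Since $\mu\ge2$, the total is at most $2^{(2\mu/9+\varepsilon)n}$ for large $n$. ∎
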